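\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bvt}{\boldsymbol{\vartheta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bzero}{\mathbf{0}}

\begin{document}

\title{Elementary asymptotics for doubly stochastic models of replicated
spatio-temporal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

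\begin{abstract}
This paper gives a short proof that the penalized maximum likelihood
estimator of Gervini (2019) for replicated spatio-temporal point processes
is asymptotically normal. Writing the log-intensity in terms of a standard
normal vector reduces the problem to three elementary lemmas and one Taylor
expansion. Neither empirical-process theory nor tangent cones are needed.
The estimator is the global maximizer over the original noncompact parameter
space. Its existence in large samples, its strong consistency and the
nonsingularity of the constrained information matrix are proved along the
way.
\end{abstract}

\section{Introduction}

When a point process is observed repeatedly, say one pattern of bicycle
trips per day, its intensity can be treated as a random function whose mean
and principal components are estimated by pooling the replications. Wu et
al.~(2013) did this with kernel smoothers. Likelihood methods were developed
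by Gervini (2016) for temporal or spatial processes, by Gervini and Baur
(2020) for marked processes, and by Gervini (2019) for spatio-temporal
processes. The main theorem of the last paper states that the constrained
penalized maximum likelihood estimator is asymptotically normal, with a mean
shift due to the penalty.

The three likelihood papers take the same route to their limit theorems.
They use empirical-process techniques, compute the tangent cone of the
parameter space (in Gervini, 2019, by Theorem 6.31 of Rockafellar and Wets,
1998), and apply the theory of constrained M-estimation of Geyer (1994). The
details are in supplements that we have not been able to consult, so our
comparison is with the route as the papers describe it.

The proof given here dispenses with all three tools. It also needs no
preliminary rate of convergence, and no explicit formulas for the score or
the information matrix. We write the coefficient vector of the log-intensity
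as $\bM\bg$, where $\bM$ is an unconstrained matrix and $\bg$ has a fixed
Gaussian distribution. One inequality then bounds all derivatives of the
likelihood. The first two moments of the process give both identifiability
and nonsingularity of the information. Markov's inequality on a lattice of
matrices keeps the estimator from escaping to infinity. What remains is the
textbook argument for maximum likelihood.

Several ingredients are borrowed. The two closing arguments are those of
Wald (1949) and Cram\'er (1946). Smooth equality constraints were treated by
Aitchison and Silvey (1958), and the mean shift arises as in Knight and Fu
(2000). Expressing derivatives of a marginal likelihood through posterior
moments is familiar from Louis (1982). The moment formulas are those of
M\o ller et al.~(1998), and Poisson log-normal models have been identified
from moments before (e.g.~Batardi\`ere et al., 2024). Bounding likelihood
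ratios by brackets and Markov's inequality follows Wong and Shen (1995), and
the first step of Lemma~\ref{lem:tail} rests on a standard coercivity
property of exponential families (Barndorff-Nielsen, 1978). Jiang (2013)
also uses a well-behaved part of the data to control a mixed-model
likelihood. None of these results is invoked below. What we add are the
bounds of Lemmas~\ref{lem:smooth} and~\ref{lem:tail}, which let the
classical argument run without further assumptions.

Sections~\ref{sec:model} and~\ref{sec:est} recall the model and the
estimator. The theorems are stated in Section~\ref{sec:asymp} and proved in
Section~\ref{sec:proofs}.

\section{Doubly stochastic spatio-temporal model}\label{sec:model}

Let $B=B_t\times B_s\subset\mathbb{R}\times\mathbb{R}^2$ be a bounded region
of Lebesgue measure $|B|>0$, with points $y=(t,\bs)$. A pattern $x$ is a
finite subset of $B$, and $N=N(x)$ is its number of points. Let $\pi$ be the
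measure on patterns that is induced on $\{N=k\}$ by $1/k!$ times Lebesgue
measure on $B^k$. A Poisson process with bounded log-intensity $\eta$ has
$\pi$-density
\begin{equation}\label{eq:pois}
f(x\mid\eta)=\exp\Big\{\sum_{y\in x}\eta(y)-\int_Be^{\eta}\Big\}.
\end{equation}
Gervini (2019) keeps the factor $1/k!$ in the density, which only adds a
parameter-free term to the log-likelihood.

In the model, the process $X$ is Poisson given the random log-intensity
\begin{equation}\label{eq:model}
\eta(t,\bs)=(\tau+Z)+\Big\{\mu(t)+\sum_{k=1}^{p_1}U_k\phi_k(t)\Big\}
+\Big\{\nu(\bs)+\sum_{k=1}^{p_2}V_k\psi_k(\bs)\Big\}.
\end{equation}
The vector $\mathbf{W}=(Z,U_1,\dots,U_{p_1},V_1,\dots,V_{p_2})^T$ is
$\mathrm{N}(\bzero,\bS)$, with variances $\sigma_z^2$, $\sigma_{uk}^2$ and
$\sigma_{vk}^2$. The $U_k$s are uncorrelated with one another, and so are
the $V_k$s. The other covariances are free.

The functions $\mu,\phi_1,\dots,\phi_{p_1}$ have coefficient vectors
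$\mathbf{c}_0,\dots,\mathbf{c}_{p_1}$ in a basis of a fixed
finite-dimensional space $\mathscr{B}_t\subset L^2(B_t)$. Likewise
$\nu,\psi_1,\dots,\psi_{p_2}$ have coefficient vectors
$\mathbf{d}_0,\dots,\mathbf{d}_{p_2}$ in a basis of
$\mathscr{B}_s\subset L^2(B_s)$. The basis functions are bounded, as are the
$B$-splines, Gaussian kernels and simplicial bases proposed for this model.

Let $\mathbf{J}_t$ and $\mathbf{J}_s$ be the Gram matrices of the bases,
$\mathbf{C}=[\mathbf{c}_1,\dots,\mathbf{c}_{p_1}]$ and
$\mathbf{D}=[\mathbf{d}_1,\dots,\mathbf{d}_{p_2}]$. The components are
orthonormal and all the functions integrate to zero:
\begin{equation}\label{eq:constr}
\begin{gathered}
\mathbf{C}^T\mathbf{J}_t\mathbf{C}=\mathbf{I},\qquad
\mathbf{D}^T\mathbf{J}_s\mathbf{D}=\mathbf{I},\\
\int\mu=\int\phi_k=\int\nu=\int\psi_k=0,\qquad
\mathbf{A}_P\mathbf{c}_k=\bzero\quad(k=0,\dots,p_1).
\end{gathered}
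\end{equation}
The fixed matrix $\mathbf{A}_P$ expresses periodicity in time, and is zero
if periodicity is not wanted.

\section{Parameter estimation}\label{sec:est}

Let $\bth\in\mathbb{R}^r$ collect $\tau$, the basis coefficients and the
free entries of $\bS$. Let $f_{\bth}(x)$ be the average of (\ref{eq:pois})
over $\mathbf{W}$. It is defined whenever $\bS\ge0$, whether or not
(\ref{eq:constr}) holds. For replications $x_1,\dots,x_n$ the penalized
log-likelihood is
\[
\ell_n(\bth)=\frac1n\sum_{i=1}^n\log f_{\bth}(x_i)-\bxi_n^T\bP(\bth).
\]
Here $\bxi_n\in[0,\infty)^4$ holds the smoothing parameters,
$\bP(\bth)=(P(\mu),\sum_kP(\phi_k),P(\nu),\sum_kP(\psi_k))^T$, and $P$ is
the integrated squared norm of the Hessian. Thus each entry of $\bP$ is a
nonnegative quadratic form in $\bth$.

The estimator $\hat\bth$ is any measurable global maximizer of $\ell_n$
subject to (\ref{eq:constr}) and $\bS>0$. For a given sample there may be
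none, for instance if every $x_i$ is empty, and $\hat\bth$ is then defined
arbitrarily.

\section{Asymptotics}\label{sec:asymp}

Permuting the components or reversing their signs, with the matching change
in $\bS$, does not affect $\ell_n$. To remove this ambiguity, let $\Theta$
be the set of $\bth$ that satisfy (\ref{eq:constr}) and
\[
\bS>0,\quad \sigma_{u1}^2>\dots>\sigma_{up_1}^2,\quad
\sigma_{v1}^2>\dots>\sigma_{vp_2}^2,\quad
c_{k1}\ge0,\quad d_{k1}\ge0\quad(k\ge1),
\]
where $c_{k1}$ and $d_{k1}$ are the first entries of $\mathbf{c}_k$ and
$\mathbf{d}_k$. The assumptions are those of Gervini (2019).

\begin{description}
\item[A1] The estimated components are listed by decreasing variance, and
the first nonzero basis coefficient of each is positive.
\item[A2] The $x_i$s are independent with density $f_0=f_{\bth_0}$, where
$\bth_0\in\Theta$ has $c_{k1}>0$ and $d_{k1}>0$ for all $k\ge1$.
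\item[A3] $\bxi_n\to\bzero$.
\end{description}

\begin{theorem}\label{thm:cons}
Under A1--A3, with probability one, the maximizer $\hat\bth$ exists and lies
in $\Theta$ for all large $n$, and $\hat\bth\to\bth_0$.
\end{theorem}

For the limit distribution, let $\mathbf{A}$ be the Jacobian matrix of the
constraints (\ref{eq:constr}) at $\bth_0$, and let the rows of $\bB$ be a
basis of the null space of $\mathbf{A}$. Write $\mathsf{D}\bP$ for the
Jacobian matrix of $\bP$, $E_0$ for expectation under $f_0$, and
\begin{equation}\label{eq:fisher}
\bF_0=E_0\{\nabla\log f_{\bth_0}(X)\,\nabla\log f_{\bth_0}(X)^T\}
=-E_0\{\nabla^2\log f_{\bth_0}(X)\}.
\end{equation}
That these expectations are finite and equal is shown after
Lemma~\ref{lem:smooth}. The last assumption is

\begin{description}
\item[A4] $\sqrt n\,\bxi_n\to\boldsymbol{\kappa}\in\mathbb{R}^4$.
\end{description}

\begin{theorem}\label{thm:norm}
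Under A1--A4, the matrix $\bB\bF_0\bB^T$ is positive definite and
\[
\sqrt n(\hat\bth-\bth_0)\overset{D}{\longrightarrow}
\mathrm{N}\big(-\bV\,\mathsf{D}\bP(\bth_0)^T\boldsymbol{\kappa},\ \bV\big),
\qquad \bV=\bB^T(\bB\bF_0\bB^T)^{-1}\bB .
\]
\end{theorem}

These are Theorems 1 and 2 of Gervini (2019), with almost sure convergence
in place of convergence in probability in the first.

\section{Proofs}\label{sec:proofs}

Norms of vectors and matrices are Euclidean, and $C$ denotes a finite
constant that may change from one occurrence to the next.

Let $\bb(y)\in\mathbb{R}^q$ be a basis of the subspace of $L^2(B)$ spanned
by $1$, $\mathscr{B}_t$ and $\mathscr{B}_s$, scaled so that
$\|\bb(y)\|\le1$. (The linear relations among the spanning functions hold
off a single null set, which we discard.) Put $p=1+p_1+p_2$ and
$\bg=(1,\gamma_1,\dots,\gamma_p)^T$, with the $\gamma_j$s independent
standard normal. For an arbitrary $q\times(p+1)$ matrix $\bM$ define
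\[
\eta_{\bM}(y)=\bb(y)^T\bM\bg,\qquad
f_{\bM}(x)=E_{\bg}f(x\mid\eta_{\bM}).
\]
Substituting $\mathbf{W}=\bS^{1/2}(\gamma_1,\dots,\gamma_p)^T$ in
(\ref{eq:model}) gives $f_{\bth}=f_{\bM(\bth)}$, where $\bM(\bth)$ is
continuous on $\{\bS\ge0\}$ and smooth on $\{\bS>0\}$. We will use
$\|\bg\|\ge1$, $|\eta_{\bM}|\le\|\bM\|\,\|\bg\|$ and
\begin{equation}\label{eq:gauss}
a\|\bg\|\le a^2+\|\bg\|^2/4\quad(a\in\mathbb{R}),\qquad
E_{\bg}\,e^{\|\bg\|^2/4}<\infty .
\end{equation}

\subsection{Smoothness of the likelihood}

\begin{lemma}\label{lem:smooth}
The density $f_{\bM}(x)$ is smooth in $\bM$. Let $\partial$ be a partial
derivative of order $j$ in the entries of $\bM$.
\begin{enumerate}
\item[(a)] Uniformly in $x$ and in $\bM$ in a bounded set,
\[
|\log f_{\bM}(x)|\le C(1+N^2),\qquad
|\partial f_{\bM}(x)|\le C(1+N^2)^{2j}f_{\bM}(x).
\]
\item[(b)] If $|h(x)|$ is bounded by a polynomial in $N$, then
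$\partial\int hf_{\bM}\,d\pi=\int h\,\partial f_{\bM}\,d\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $I=\int_Be^{\eta_{\bM}}\le|B|e^{C\|\bg\|}$ and $H=N+I+\|\bg\|$. A
derivative of order $i\ge1$ of $\log f(x\mid\eta_{\bM})$ has absolute value
at most $(N+I)\|\bg\|^i\le H^{2i}$. Hence
\begin{equation}\label{eq:deriv}
|\partial f(x\mid\eta_{\bM})|\le CH^{2j}f(x\mid\eta_{\bM}).
\end{equation}
Multiplication by $e^H$ cancels the factor $e^{-I}$ in (\ref{eq:pois}), so
\begin{equation}\label{eq:cancel}
e^Hf(x\mid\eta_{\bM})=\exp\Big\{N+\|\bg\|+\sum_{y\in x}\eta_{\bM}(y)\Big\}
\le e^{C(1+N)\|\bg\|}.
\end{equation}
By (\ref{eq:gauss}), the right side has expectation at most $e^{C(1+N^2)}$.
It dominates (\ref{eq:deriv}) up to a constant, so we may differentiate
under $E_{\bg}$. In the other direction, Jensen's inequality gives
\[
\log f_{\bM}(x)\ge E_{\bg}\log f(x\mid\eta_{\bM})\ge-C(1+N).
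\]
Together with (\ref{eq:cancel}) this proves the first bound, and shows that
\[
E_{\bg}\{e^{H-a}f(x\mid\eta_{\bM})\}\le f_{\bM}(x)
\quad\text{for some } a=C(1+N^2)\ge1 .
\]
Now insert $H^{2j}\le C(a^{2j}+e^{H-a})$ in (\ref{eq:deriv}) and take
expectations.

(b) The set $\{N\le k\}$ has finite $\pi$-measure, so by (a) the claim holds
for integrals over this set. Under $f_{\bM}$, each moment of $N$ is bounded
locally uniformly in $\bM$, because $N$ given $\bg$ is Poisson with mean
$I\le|B|e^{C\|\bg\|}$. So (a) also gives
\[
\int_{N>k}|h\,\partial f_{\bM}|\,d\pi\le
\frac1k\int N|h\,\partial f_{\bM}|\,d\pi\le\frac Ck .
\]
Thus the truncated integrals and all their derivatives converge locally
uniformly as $k\to\infty$.
\end{proof}

By the chain rule, each derivative of $\log f_{\bth}(x)$ is bounded near
$\bth_0$ by a polynomial in $N$, and all moments of $N$ are finite. Taking
$h=1$ in (b) gives $E_0\nabla\log f_{\bth_0}(X)=\bzero$ and
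(\ref{eq:fisher}).

\subsection{Identifiability and information}

Let $\bar\Theta$ be the closed set obtained from $\Theta$ by allowing
singular $\bS$ and tied variances. By A2, both sets coincide near $\bth_0$
with the solution set of (\ref{eq:constr}). For any symmetric $\mathbf{S}$,
the direction $\mathbf{C}\mathbf{S}/2$ preserves the linear constraints, and
the derivative of $\mathbf{C}^T\mathbf{J}_t\mathbf{C}$ in that direction is
$\mathbf{S}$. The same holds for $\mathbf{D}$. So the implicit function
theorem applies within the subspace defined by the linear constraints. It
gives a smooth chart $\bu\mapsto\bvt(\bu)$ of a neighborhood of $\bth_0$ in
$\Theta$, with
\begin{equation}\label{eq:chart}
\bvt(\bu)=\bth_0+\bB^T\bu+O(\|\bu\|^2).
\end{equation}

\begin{lemma}\label{lem:ident}
(a) If $\bth\in\bar\Theta$ and $f_{\bth}=f_0$ almost everywhere, then
$\bth=\bth_0$. (b) $\bB\bF_0\bB^T$ is positive definite.
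\end{lemma}

\begin{proof}
Let $\bmm$ and $\bK$ be the mean and covariance matrix of $\bM(\bth)\bg$. We
first show that there is a smooth map $\Psi$ such that
\begin{equation}\label{eq:inverse}
\bth=\Psi(\bmm,\bK)\quad\text{whenever $\bth\in\bar\Theta$ and $(\bmm,\bK)$
is near its true value.}
\end{equation}
The three terms of (\ref{eq:model}) are the orthogonal projections of $\eta$
on the constants and on the zero-integral elements of $\mathscr{B}_t$ and
$\mathscr{B}_s$. So $\tau$, $\mu$ and $\nu$ are linear in $\bmm$, and the
covariance operator $\sum_k\sigma_{uk}^2\,\phi_k\otimes\phi_k$ of the second
term is linear in $\bK$. At $\bth_0$ its $p_1$ leading eigenvalues are
simple. Simple eigenvalues of a symmetric matrix and their unit eigenvectors
vary smoothly, and by A2 the rule $c_{k1}\ge0$ selects the smooth branch.
Hence $\phi_k$, and likewise $\psi_k$, is smooth in $\bK$. So is $\bS$,
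because $\mathbf{W}$ is the coefficient vector of $\eta-E\eta$ along the
orthogonal functions $1,\phi_k,\psi_k$. This proves (\ref{eq:inverse}).

Next, conditioning on $\eta$ gives, for bounded $h_1$ and $h_2$,
\begin{equation}\label{eq:mom}
E_{\bth}\sum_{y\in X}h_1(y)=\int_Bh_1\rho_1,\qquad
E_{\bth}\sum_{y\ne y'\in X}h_2(y,y')=\int_{B^2}h_2\rho_2,
\end{equation}
where $\rho_1(y)=Ee^{\eta(y)}$ and $\rho_2(y,y')=Ee^{\eta(y)+\eta(y')}$.
Since $\eta$ is Gaussian,
\begin{equation}\label{eq:logmom}
\log\frac{\rho_2(y,y')}{\rho_1(y)\rho_1(y')}=\bb(y)^T\bK\bb(y'),\qquad
\log\rho_1(y)=\bb(y)^T\bmm+\tfrac12\bb(y)^T\bK\bb(y).
\end{equation}
By (\ref{eq:mom}), $f_{\bth}$ determines $\rho_1$ and $\rho_2$ almost
everywhere. As $\bb$ is a basis, (\ref{eq:logmom}) then determines first
$\bK$ and then $\bmm$, and (\ref{eq:inverse}) gives (a).

Part (b) is the derivative of the same argument. Suppose
$\bv^T\bB\bF_0\bB^T\bv=0$, and let a dot denote differentiation along
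$\bvt(\varepsilon\bv)$ at $\varepsilon=0$. Then $\dot f=0$ almost
everywhere. By Lemma~\ref{lem:smooth}(b) and (\ref{eq:mom}),
$\dot\rho_1=0$ and $\dot\rho_2=0$ almost everywhere. By (\ref{eq:logmom}),
$\dot\bK$ and $\dot\bmm$ vanish. By (\ref{eq:inverse}),
$\bB^T\bv=\dot\bth=\bzero$, so $\bv=\bzero$.
\end{proof}

\subsection{Consistency}

The next lemma replaces a compactness assumption. A fixed proportion of the
replications each contribute a factor of order $1/\|\bM\|$ to the
likelihood, and the others cannot make up for it.

\begin{lemma}\label{lem:tail}
There are constants $C,c>0$ such that, with probability one, for all large
$n$,
\[
\frac1n\sum_{i=1}^n\log\frac{f_{\bM}(x_i)}{f_0(x_i)}
\le C-c\log(1+\|\bM\|)\quad\text{simultaneously for all }\bM .
\]
\end{lemma}

\begin{proof}
No constant in this proof depends on $\bM$.

\emph{Step 1: evenly spread patterns.} By equivalence of norms, there is an
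$\varepsilon>0$ with $\int_B|\bb^T\bv|\ge2\varepsilon|B|\,\|\bv\|$ for all
$\bv\in\mathbb{R}^q$. By the law of large numbers for uniform points in $B$,
we can fix $k\ge1$ such that
\[
G=\Big\{x:\ N=k,\ \Big\|\frac1k\sum_{y\in x}\bb(y)-\frac1{|B|}\int_B\bb\Big\|
\le\varepsilon\Big\}
\]
has $0<\pi(G)<\infty$. Put $\alpha=k/|B|$ and note that
$\alpha z-e^z\le C-\alpha|z|$ for all real $z$. For $x\in G$ and
$\eta=\bb^T\bv$,
\[
\log f(x\mid\eta)\le k\varepsilon\|\bv\|+\int_B(\alpha\eta-e^\eta)
\le C-k\varepsilon\|\bv\| .
\]
So $f_{\bM}(x)\le C\,Ee^{-\varepsilon|Y|}$ on $G$, where
$Y\sim\mathrm{N}(a,\sigma^2)$ is the entry of $\bM\bg$ given by the longest
row of $\bM$. We have
\[
\|\bM\|/\sqrt q\le|a|+\sigma\le|Y|+(\sigma+|Y-a|).
\]
The last bracket vanishes if $\sigma=0$. Otherwise, $\sigma+|z-a|$ times the
density of $Y$ at $z$ is at most $1$. Multiplying by $e^{-\varepsilon|Y|}$
and taking expectations therefore gives
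$\|\bM\|\,Ee^{-\varepsilon|Y|}\le3\sqrt q/\varepsilon$. Hence
\begin{equation}\label{eq:good}
f_{\bM}(x)\le C/(1+\|\bM\|)\qquad(x\in G).
\end{equation}

\emph{Step 2: all patterns.} In the space of matrices, of dimension
$Q=q(p+1)$, fix a lattice $\mathscr{L}$ so fine that every $\bM$ has an
$\bL\in\mathscr{L}$ with $\|\bM-\bL\|\le1$. Put
$\eta_{\bL}^-=\eta_{\bL}-\|\bg\|$. Then
$\eta_{\bL}^-\le\eta_{\bM}\le\eta_{\bL}^-+2\|\bg\|$, so (\ref{eq:pois}) and
(\ref{eq:gauss}) give
\[
f(x\mid\eta_{\bM})\le e^{2N\|\bg\|}f(x\mid\eta_{\bL}^-)
\le e^{4N^2}e^{\|\bg\|^2/4}f(x\mid\eta_{\bL}^-).
\]
Define
$g_{\bL}(x)=1_G(x)+E_{\bg}\{e^{\|\bg\|^2/4}f(x\mid\eta_{\bL}^-)\}$. Its
integral $C_0=\pi(G)+E_{\bg}e^{\|\bg\|^2/4}$ is finite and does not depend
on $\bL$. Using (\ref{eq:good}) on $G$ and the last display off $G$, we get
\begin{equation}\label{eq:bracket}
f_{\bM}(x)\le Ce^{4N^2}(1+\|\bM\|)^{-1_G(x)}g_{\bL}(x)\quad\text{for all }x .
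\end{equation}

\emph{Step 3: Markov's inequality.} The random variable
\[
T_n=\sum_{\bL\in\mathscr{L}}(1+\|\bL\|)^{-Q-1}
\prod_{i=1}^n\frac{g_{\bL}(x_i)}{f_0(x_i)}
\]
has expectation $CC_0^n$. By Markov's inequality and the Borel--Cantelli
lemma, almost surely $T_n\le(2C_0)^n$ for all large $n$. The same bound then
holds for each term of the sum. Let $n_G$ be the number of $x_i$s in $G$.
Since $1+\|\bL\|\le2(1+\|\bM\|)$, (\ref{eq:bracket}) yields, for all $\bM$,
\[
\frac1n\sum_{i=1}^n\log\frac{f_{\bM}(x_i)}{f_0(x_i)}
\le C+\frac4n\sum_{i=1}^nN(x_i)^2-\frac{n_G-Q-1}{n}\log(1+\|\bM\|).
\]
The strong law finishes the proof, because $E_0N^2<\infty$ and
$\int_Gf_0\,d\pi>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
For $\bth\in\bar\Theta$, the terms of (\ref{eq:model}) are orthogonal, so
\[
|B|(\tau^2+\sigma_z^2)+|B_s|\Big(\int\mu^2+\sum_k\sigma_{uk}^2\Big)
+|B_t|\Big(\int\nu^2+\sum_k\sigma_{vk}^2\Big)
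=E\int_B\eta^2\le|B|\,\|\bM(\bth)\|^2 .
\]
The variances bound the covariances, and the components have norm one. Hence
$\Theta_R=\{\bth\in\bar\Theta:\|\bM(\bth)\|\le R\}$ is compact for each $R$.

The penalty is nonnegative, and tends to zero at $\bth_0$. So
Lemma~\ref{lem:tail} gives a nonrandom $R$ such that, almost surely for all
large $n$, $\ell_n<\ell_n(\bth_0)$ on $\bar\Theta\setminus\Theta_R$. The
continuous function $\ell_n$ then attains its maximum over $\bar\Theta$, and
does so only in $\Theta_R$.

By Lemma~\ref{lem:smooth}(a), $\log f_{\bM}(x)$ is integrable, and is
Lipschitz on $\|\bM\|\le R$ with an integrable constant. The strong law at
the points of finite nets, together with A3, shows that almost surely
$\ell_n(\bth)\to E_0\log f_{\bth}(X)$ uniformly on $\Theta_R$. The limit is
continuous. By Jensen's inequality and Lemma~\ref{lem:ident}(a), its only
maximizer is $\bth_0$. Therefore all maximizers of $\ell_n$ over
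$\bar\Theta$ converge to $\bth_0$. They eventually lie in $\Theta$, and are
then exactly the maximizers of Section~\ref{sec:est} normalized by A1.
\end{proof}

\subsection{Asymptotic normality}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Positive definiteness is Lemma~\ref{lem:ident}(b). Put
$\tilde\ell_n(\bu)=\ell_n(\bvt(\bu))$. By Theorem~\ref{thm:cons}, almost
surely for all large $n$ we have $\hat\bth=\bvt(\hat\bu)$, where
$\hat\bu\to\bzero$ is an interior maximizer of $\tilde\ell_n$. Hence
\[
\bzero=\nabla\tilde\ell_n(\bzero)+\mathbf{H}_n\hat\bu,\qquad
\mathbf{H}_n=\int_0^1\nabla^2\tilde\ell_n(w\hat\bu)\,dw .
\]
The strong law, A3 and (\ref{eq:fisher}) give
$\nabla^2\tilde\ell_n(\bzero)\to-\bB\bF_0\bB^T$. The second derivatives of
the chart drop out here because the score has mean zero. By
Lemma~\ref{lem:smooth}(a) and the strong law, the third derivatives of
$\tilde\ell_n$ near $\bzero$ stay bounded as $n\to\infty$. So
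$\mathbf{H}_n\to-\bB\bF_0\bB^T$ almost surely. By the central limit theorem
and A4,
\[
\sqrt n\,\nabla\tilde\ell_n(\bzero)
=\bB\Big\{\frac1{\sqrt n}\sum_{i=1}^n\nabla\log f_{\bth_0}(x_i)
-\mathsf{D}\bP(\bth_0)^T\sqrt n\,\bxi_n\Big\}
\overset{D}{\longrightarrow}\bB\boldsymbol{\zeta},
\]
where $\boldsymbol{\zeta}\sim
\mathrm{N}(-\mathsf{D}\bP(\bth_0)^T\boldsymbol{\kappa},\bF_0)$. Thus
$\sqrt n\,\hat\bu$ converges in distribution to
$(\bB\bF_0\bB^T)^{-1}\bB\boldsymbol{\zeta}$, and by (\ref{eq:chart})
$\sqrt n(\hat\bth-\bth_0)$ converges in distribution to
$\bV\boldsymbol{\zeta}$. Since $\bV\bF_0\bV=\bV$, this is the stated limit.
\end{proof}

\section*{References}

\begin{description}
\item Aitchison, J., and Silvey, S.D. (1958). Maximum-likelihood estimation
of parameters subject to restraints. \emph{The Annals of Mathematical
Statistics} \textbf{29} 813--828.

\item Barndorff-Nielsen, O. (1978). \emph{Information and Exponential
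Families in Statistical Theory}. Wiley, Chichester.

\item Batardi\`ere, B., Chiquet, J., Gindraud, F., and Mariadassou, M.
(2024). Zero-inflation in the multivariate Poisson lognormal family.
\emph{ArXiv} \textbf{2405.14711}.

\item Cram\'er, H. (1946). \emph{Mathematical Methods of Statistics}.
Princeton University Press, Princeton.

\item Gervini, D. (2016). Independent component models for replicated point
processes. \emph{Spatial Statistics} \textbf{18} 474--488.

\item Gervini, D. (2019). Doubly stochastic models for replicated
spatio-temporal point processes. \emph{ArXiv} \textbf{1903.09253}.

\item Gervini, D., and Baur, T.J. (2020). Joint models for grid point and
response processes in longitudinal and functional data. \emph{Statistica
Sinica} \textbf{30} 1905--1924.

\item Geyer, C.J. (1994). On the asymptotics of constrained M-estimation.
\emph{The Annals of Statistics} \textbf{22} 1993--2010.

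\item Jiang, J. (2013). The subset argument and consistency of MLE in GLMM:
Answer to an open problem and beyond. \emph{The Annals of Statistics}
\textbf{41} 177--195.

\item Knight, K., and Fu, W. (2000). Asymptotics for lasso-type estimators.
\emph{The Annals of Statistics} \textbf{28} 1356--1378.

\item Louis, T.A. (1982). Finding the observed information matrix when using
the EM algorithm. \emph{Journal of the Royal Statistical Society Series B}
\textbf{44} 226--233.

\item M\o ller, J., Syversveen, A.R., and Waagepetersen, R.P. (1998). Log
Gaussian Cox processes. \emph{Scandinavian Journal of Statistics}
\textbf{25} 451--482.

\item Rockafellar, R.T., and Wets, R.J. (1998). \emph{Variational Analysis}.
Springer, New York.

\item Wald, A. (1949). Note on the consistency of the maximum likelihood
estimate. \emph{The Annals of Mathematical Statistics} \textbf{20} 595--601.

\item Wong, W.H., and Shen, X. (1995). Probability inequalities for
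likelihood ratios and convergence rates of sieve MLEs. \emph{The Annals of
Statistics} \textbf{23} 339--362.

\item Wu, S., M\"uller, H.-G., and Zhang, Z. (2013). Functional data
analysis for point processes with rare events. \emph{Statistica Sinica}
\textbf{23} 1--23.
\end{description}

\end{document}
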